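# A Short Proof of Integrality Gaps for Sherali–Adams Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

Charikar, Makarychev and Makarychev proved that for every $\varepsilon>0$ there is a $\gamma>0$ such that the linear relaxations of MAX CUT and Vertex Cover have integrality gap at least $2-\varepsilon$ after $n^\gamma$ rounds of Sherali–Adams. We give a short, self-contained proof of this theorem.

The hard step of the original proof constructs local Euclidean embeddings, using the sparsity of small subgraphs, path decompositions and an inductively defined random partition. We replace this step with a union bound over pairs of vertices, which needs only a lower bound on the girth. The same argument recovers their gaps for Sparsest Cut and Unique Games.

## 1 Introduction

The hierarchy of Sherali and Adams [14] strengthens a linear relaxation of a 0-1 problem in rounds. To show that an integrality gap survives $r$ rounds, one assigns a distribution of integer solutions to every set of about $r$ variables. These distributions must agree exactly where the sets overlap, although no global distribution comes close to their objective value.

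For MAX CUT, de la Vega and Kenyon-Mathieu [4] obtained a gap of $2-\varepsilon$ for a slowly growing number of rounds. Charikar, Makarychev and Makarychev [3] reached $n^\gamma$ rounds, with $\gamma>0$ depending on $\varepsilon$, for both MAX CUT and Vertex Cover. Their theorem underlies the lower bound of Kothari, Meka and Raghavendra [10] on the size of general linear relaxations of MAX CUT. Later work showed that $n^\alpha$ rounds do beat the factor 2 for MAX CUT, for every fixed $\alpha>0$. O'Donnell and Schramm [12] proved this for random graphs of large degree, and Hopkins, Schramm and Trevisan [9] for all graphs.

In this paper, we give a simpler proof of the MAX CUT and Vertex Cover gaps [3, Theorems 5.3 and 5.4], including the tradeoff for MAX CUT between the LP value and the number of rounds. Besides elementary probability and linear algebra, the proof uses only Hoeffding's inequality and the formula for the probability that two correlated Gaussians differ in sign.

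The plan of [3] is to give two vertices at distance $d$ a correlation of about $(-\rho)^d$, where $\rho$ is slightly less than 1. If every small principal submatrix of the correlation matrix is positive semidefinite, then hyperplane rounding [8] produces consistent local distributions. The work lies in proving positive semidefiniteness, and it has four stages.

1. Small subgraphs of a random graph are very sparse [1].
2. Once short cycles are removed, these subgraphs are therefore *path decomposable* [1].
3. An induction on the decomposition gives a random partition into trees, with prescribed separation probabilities [2, Theorem 3.3].
4. Partitioning a large neighborhood of the given set yields an approximate embedding, which is then corrected [3, Corollary 5.1 and Theorem 5.2].

The later extension to general constraint satisfaction problems by Ghosh and Tulsiani [7] goes through the same machinery. We know of no simpler published proof for polynomially many rounds.

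We keep the plan and replace the four stages with one lemma. Delete edges independently, and for each pair of vertices in a given set of size $k$ record whether a shortest path between them survives. With signs, this is a random matrix whose mean is exactly the matrix we want. It need not describe a partition, and we make no attempt to repair it. If the girth exceeds $4L$, the matrix is positive semidefinite unless one of at most $k^2$ paths longer than $L$ survives. That event is rare, so adding a small multiple of the identity makes the mean positive semidefinite (see Section 3).

This argument, Lemma 3.1, is our contribution, and the ingredients around it are known. The exponentially decaying correlations come from [4] and from Schoenebeck, Trevisan and Tulsiani [13]. Related kernels on graphs of high girth were recently used to study factor width [15]. Independent edge deletion occurs in [3, Section 9], which builds on [4]. There it is analyzed through path decomposability, and restoring consistency costs a factor exponential in $k$. The diagonal correction, the rounding, and the passage from local cuts to the other problems are taken from [2, 3]. Our graphs come from the deletion method of Erdős [5].

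We prove the main theorems in Section 4. Sections 5 and 6, which are not needed for them, derive the gaps for Sparsest Cut and Unique Games from the same lemma. We do not revisit the reductions in [3, Sections 7 and 8] or the bound for few rounds in [3, Section 9].

## 2 Preliminaries

This section recalls the hierarchy and constructs the graphs that we use. Both lemmas are standard, and we include their proofs.

Consider a base LP in variables $x_a$ whose constraints include $0\le x_a\le1$. For each base inequality $R(x)\ge0$ and all index sets $I,J$ with $|I\cup J|\le r$, form the inequality

$$R(x)\prod_{a\in I}x_a\prod_{a\in J}(1-x_a)\ \ge\ 0. \tag{1}$$

Expand it using $x_a^2=x_a$, and substitute a new variable $y_S$ for each monomial $\prod_{a\in S}x_a$, with $y_\varnothing=1$. A point $x$ is *feasible after $r$ rounds* if the resulting system has a solution with $y_{\{a\}}=x_a$ for all $a$.

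Let $V$ be a set of vertices and $\Sigma$ a finite set of labels. Unless stated otherwise, $\Sigma=\{-1,1\}$. A *$k$-local labeling* is a family of distributions $\mathcal D_T$ on $\Sigma^T$, one for each $T\subseteq V$ with $|T|\le k$, such that $\mathcal D_Q$ is the marginal of $\mathcal D_T$ whenever $Q\subseteq T$. We write $\sigma_u$ for the label of $u$. Any function of at most $k$ labels then has a well-defined expectation.

**Lemma 2.1** (cf. [4] and [3, Lemma 2.1]). *Suppose that every $\sigma\in\Sigma^V$ determines a feasible 0-1 point $x(\sigma)$ of the base LP. Suppose also that each coordinate of $x(\sigma)$ depends on at most $s$ labels, and that each base inequality involves at most $b$ variables. Then for every $k$-local labeling with $k\ge s(r+b)$, the point $x_a=\mathbb E\,x_a(\sigma)$ is feasible after $r$ rounds.*

The short proof is in Appendix A. Below, $d(u,v)$ denotes the distance in a graph, and the girth is the length of a shortest cycle.

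**Lemma 2.2.** *For every $\delta\in(0,1)$ there is an integer $\Delta\ge2$ such that, for all sufficiently large $n$, some graph with $n$ vertices and at least $n$ edges has the following properties.*

1. *Its degrees are at most $\Delta$, and its girth exceeds $\frac12\log_\Delta n$.*
2. *For every set of $an$ vertices, the fraction of edges leaving the set is within $\delta$ of $2a(1-a)$.*
3. *Every independent set has at most $\delta n$ vertices.*

*Proof.* Put $\eta=\delta^2/4$, $c=\lceil\eta^{-2}\rceil$ and $\Delta=\lceil16c/\eta\rceil$. Draw $m=cn$ edges, choosing all endpoints independently and uniformly. By Hoeffding's inequality, the fraction of edges inside a given set of $an$ vertices is within $\eta$ of $a^2$, except with probability at most $2\exp(-2\eta^2m)\le2\exp(-2n)$. So with probability $1-o(1)$ this holds for all $2^n$ sets.

Delete every edge that meets at least $\Delta$ other edges or lies on a cycle of length at most $g=\frac12\log_\Delta n$. Loops and parallel pairs count as cycles. The remaining graph has property 1.

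A given edge meets at most $4c$ others in expectation, so the first rule deletes it with probability at most $4c/\Delta\le\eta/4$. It is a loop with probability $1/n$, and it lies on a cycle of length $\ell\ge2$ with probability at most

$$n^{\ell-2}(2m/n^2)^{\ell-1}=(2c)^{\ell-1}/n.$$

So the second rule deletes it with probability at most $\Delta^g/n=n^{-1/2}\le\eta/4$. By Markov's inequality, with probability at least $1/2$ we delete at most $\eta m$ edges.

Fix an outcome in which both events occur. At least $n$ edges remain, and the deletion changes the fraction of edges inside any set by at most $\eta$. Thus every set of $an$ vertices spans a fraction of the remaining edges that is within $2\eta$ of $a^2$. Applying this to a set and its complement gives property 2, since $4\eta\le\delta$. For an independent set it gives $a^2\le2\eta\le\delta^2$, which is property 3. $\square$

## 3 Sherali–Adams Relaxations and Girth

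We now construct local labelings on any graph of high girth. Let $G=(V,E)$ have a sign $w_e\in\{-1,1\}$ on every edge. The edge $e=uv$ asks that $\sigma_u\sigma_v=w_e$. For MAX CUT, all signs are $-1$.

For every pair $u,v$ in the same component, fix a shortest path $P_{uv}=P_{vu}$, viewed as a set of edges, with $P_{uu}=\varnothing$. Given $\rho\in(0,1)$, define

$$K_{uv}=\prod_{e\in P_{uv}}(\rho\, w_e).$$

Put $K_{uv}=0$ if $u$ and $v$ lie in different components. We write $K_T$ for the principal submatrix indexed by $T$.

**Lemma 3.1.** *If the girth of $G$ exceeds $4L$ and $|T|\le k$, then $K_T\succeq-k^3\rho^L I$.*

*Proof.* Independently for every edge, let $z_e=w_e$ with probability $\rho$, and $z_e=0$ otherwise. For $u,v\in T$ put

$$Z_{uv}=\prod_{e\in P_{uv}}z_e,$$

again with zeros between different components. Then $\mathbb E Z=K_T$. The matrix $Z$ is symmetric, with unit diagonal and entries in $\{0,\pm1\}$. In particular, $Z\succeq-kI$ always.

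Call the outcome *bad* if $Z_{uv}\ne0$ for some $u,v\in T$ with $d(u,v)>L$. By the union bound, $\Pr(\text{bad})\le k^2\rho^L$. We claim that $Z\succeq0$ in every other outcome.

In such an outcome, suppose that $Z_{tu}\ne0$ and $Z_{tv}\ne0$. The paths $P_{tu}$, $P_{tv}$ and $P_{uv}$ then have lengths at most $L$, $L$ and $2L$. Their symmetric difference has all degrees even, and it has too few edges to contain a cycle, so it is empty. Hence $P_{uv}=P_{tu}\,\triangle\,P_{tv}$. Since $z_e^2=1$ on $P_{tu}\cap P_{tv}$, we get

$$Z_{uv}=Z_{tu}Z_{tv}\ne0.$$

Therefore "$Z_{uv}\ne0$" is an equivalence relation on $T$, and $Z$ is block diagonal. The block containing $t$ is $\xi\xi^{\mathsf T}$, where $\xi_u=Z_{tu}$. This proves the claim.

Taking expectations gives $K_T\succeq-k\Pr(\text{bad})\,I\succeq-k^3\rho^LI$. $\square$

It remains to shift the diagonal and round, as in [3, Theorems 3.1 and 5.2].

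**Theorem 3.2.** *Let $L\ge1$, $k\ge2$ and $\mu=3\ln(kL)/L$. Every graph of girth greater than $4L$, with any signs $w_e$, has a $k$-local labeling such that*

1. *$\Pr(\sigma_u\sigma_v\ne w_{uv})\le\sqrt\mu$ for every edge $uv$;*
2. *$\Pr(\sigma_u\ne\sigma_v)\ge1/3$ whenever $d(u,v)>L$.*

*Proof.* Take $\rho=\exp(-\mu)$, so that $k^3\rho^L=L^{-3}\le\mu$. The matrix

$$M=\frac{K+\mu I}{1+\mu}$$

has unit diagonal, and Lemma 3.1 gives $M_T\succeq0$ whenever $|T|\le k$. Let $\mathcal D_T$ be the distribution of the signs of a centered Gaussian vector with covariance $M_T$. The restriction of this vector to $Q\subseteq T$ is a centered Gaussian vector with covariance $M_Q$. So the distributions are consistent.

Two jointly Gaussian standard variables with correlation $\cos\theta$, where $0\le\theta\le\pi$, differ in sign with probability $\theta/\pi$ (see [8]). For an edge $uv$, the probability $p=\Pr(\sigma_u\sigma_v\ne w_{uv})$ therefore satisfies

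$$\cos(\pi p)=w_{uv}M_{uv}=\frac{\exp(-\mu)}{1+\mu}\ge\exp(-2\mu)\ge1-2\mu.$$

Hence $p\le\sin(\pi p/2)=\sqrt{(1-\cos \pi p)/2}\le\sqrt\mu$.

If $d(u,v)>L$, then $M_{uv}\le\rho^L\le1/2=\cos(\pi/3)$, which gives the second property. $\square$

In all our applications $\Delta$ is a constant and $L=\frac18\log_\Delta n$. Then

$$\mu=24\ln\Delta\cdot\frac{\ln k+\ln L}{\ln n}. \tag{2}$$

In particular, if $k=\Theta(n^\gamma)$, then $\mu\le25\gamma\ln\Delta$ for all sufficiently large $n$.

## 4 Relaxations for MAX CUT and Vertex Cover

In this section, we prove the two main theorems. We measure a cut as a fraction of all edges, and a vertex cover as a fraction of all vertices.

The base LP for cuts is the metric polytope. It has variables $x_{uv}=x_{vu}\in[0,1]$ for all pairs of vertices, subject to

$$x_{uv}\le x_{ut}+x_{tv},\qquad x_{uv}+x_{ut}+x_{tv}\le2.$$

MAX CUT maximizes the average of $x_{uv}$ over the edges. Every labeling gives a feasible point $x_{uv}(\sigma)=\mathbf 1[\sigma_u\ne\sigma_v]$. By Lemma 2.1 with $s=2$ and $b=3$, every $k$-local labeling with $k=2(r+3)$ gives a point

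$$x_{uv}=\Pr(\sigma_u\ne\sigma_v) \tag{3}$$

that is feasible after $r$ rounds.

The base LP for Vertex Cover minimizes the average of the variables $x_u\in[0,1]$, subject to $x_u+x_v\ge1$ for every edge $uv$.

**Theorem 4.1** ([3, Theorem 5.3]).

*I. For every $\varepsilon\in(0,1)$ there is a $\gamma>0$ such that, for all sufficiently large $n$, some MAX CUT instance on $n$ vertices has integrality gap at least $2-\varepsilon$ after $\lceil n^\gamma\rceil$ rounds.*

*II. For every $\delta\in(0,1)$ and all sufficiently large $n$, some graph on $n$ vertices has maximum cut at most $1/2+\delta$, while for every $r\ge1$ its LP value after $r$ rounds is at least*

$$1-O_\delta\left(\sqrt{\frac{\log r+\log\log n}{\log n}}\right).$$

*Proof.* We begin with part II. Take the graph of Lemma 2.2. By property 2, its maximum cut is at most $1/2+\delta$. Apply Theorem 3.2 with all signs $-1$ and $k=2(r+3)$. The solution (3) has $x_{uv}\ge1-\sqrt\mu$ on every edge, and (2) gives the stated bound.

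For part I, take $\delta=\varepsilon/6$, $\gamma=\delta^2/(25\ln\Delta)$ and $r=\lceil n^\gamma\rceil$. Then $\sqrt\mu\le\delta$ for large $n$, so the gap is at least

$$\frac{1-\delta}{1/2+\delta}\ge2-6\delta=2-\varepsilon.\qquad\square$$

**Theorem 4.2** ([3, Theorem 5.4]). *For every $\varepsilon\in(0,1)$ there is a $\gamma>0$ such that, for all sufficiently large $n$, some Vertex Cover instance on $n$ vertices has integrality gap at least $2-\varepsilon$ after $\lceil n^\gamma\rceil$ rounds.*

*Proof.* Take the graph of Lemma 2.2 with $\delta=\varepsilon/6$. By property 3, every vertex cover has value at least $1-\delta$. Put $\gamma=\delta^2/(25\Delta^2\ln\Delta)$ and $r=\lceil n^\gamma\rceil$. Apply Theorem 3.2 with all signs $-1$ and $k=(\Delta+1)(r+3)$. By (2), $\Delta\sqrt\mu\le\delta$ for large $n$.

Let $x_u(\sigma)=1$ if $\sigma_u=1$ or some neighbor of $u$ has the same label as $u$, and let $x_u(\sigma)=0$ otherwise. This always defines a vertex cover: a cut edge has an endpoint labeled 1, and an uncut edge has both endpoints chosen.

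Each $x_u(\sigma)$ depends on at most $\Delta+1$ labels. By Lemma 2.1, the point $x_u=\mathbb E\,x_u(\sigma)$ is feasible after $r$ rounds. Each label is the sign of a standard Gaussian, so

$$x_u\le\Pr(\sigma_u=1)+\sum_{v:\,uv\in E}\Pr(\sigma_u=\sigma_v)\le\frac12+\Delta\sqrt\mu\le\frac12+\delta.$$

The gap is again at least $(1-\delta)/(1/2+\delta)\ge2-\varepsilon$. $\square$

The formulation of Vertex Cover in [3] asks for consistent distributions of covers on all sets of at most $r+3$ vertices. With our choice of $k$, the distributions of $x(\sigma)$ on these sets meet that requirement too.

**Remark 4.3.** The fractional solutions above use only the girth and the degree bound, so for infinitely many $n$ the instances can be made explicit. For every prime $p\equiv1\pmod4$, Lubotzky, Phillips and Sarnak [11] construct an infinite family of $(p+1)$-regular graphs with girth at least $\frac23\log_pn$ and least adjacency eigenvalue at least $-2\sqrt p$. By the usual eigenvalue bounds, their cuts have value at most $1/2+1/\sqrt p$ and their independent sets have at most $2n/\sqrt p$ vertices. For a fixed $p\ge4/\delta^2$, these graphs can replace those of Lemma 2.2 in both proofs.

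## 5 Relaxations for Sparsest Cut

We next treat Sparsest Cut with uniform demands. The relaxation minimizes the ratio $\sum_{uv\in E}x_{uv}\big/\sum_{\{u,v\}}x_{uv}$ over the points of the metric polytope that are feasible after $r$ rounds.

**Theorem 5.1** ([3, Theorem 4.1]). *For all sufficiently large $n$ there is a graph with between $3n/4$ and $n$ vertices on which, for every $r\ge1$, the integrality gap for Sparsest Cut after $r$ rounds is*

$$\Omega\left(\sqrt{\frac{\log n}{\log r+\log\log n}}\right).$$

*Proof.* Take the graph $G$ of Lemma 2.2 with $\delta=1/8$. We first extract an expander from it by the standard pruning argument. Call a set $B$ *sparse* if at most $|B|/4$ edges leave it. Let $B$ be a largest sparse set of size at most $3n/4$; it may be empty. By property 2, at least $|E|/4\ge n/4$ edges leave any set of size between $n/4$ and $3n/4$. Hence $|B|<n/4$.

Let $H=G-B$, and let $n'$ be its number of vertices. Consider a nonempty set $A$ of at most $n'/2$ vertices of $H$. More than $|A|/4$ edges of $H$ leave $A$, since otherwise $A\cup B$ would be a larger sparse set of size at most $3n/4$. So every cut of $H$ has ratio at least $1/(4n')$.

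Apply Theorem 3.2 to $H$ with all signs $+1$ and $k=2(r+3)$, and take the solution (3). The numerator is at most $\Delta n'\sqrt\mu$. At most $\Delta^{L+1}=o(n)$ vertices lie within distance $L$ of any given vertex, so $x_{uv}\ge1/3$ for almost all pairs. The ratio is therefore $O(\sqrt\mu/n')$, and the gap is $\Omega(1/\sqrt\mu)$. Now use (2). $\square$

## 6 Relaxations for Unique Games

In a Unique Games instance, every edge carries a permutation of $q$ labels. The edge is satisfied if this permutation maps the label of its first endpoint to the label of its second. The base LP has variables $x_u(i),x_{uv}(i,j)\in[0,1]$, with $\sum_ix_u(i)=1$ and $\sum_jx_{uv}(i,j)=x_u(i)$. It maximizes the average, over the edges, of the mass on satisfying pairs $(i,j)$.

The instances in [3] are regular. To match this, we use a theorem of Erdős and Sachs [6]: for integers $\Delta,g\ge3$ and every even $n\ge4\Delta^g$, there is a $\Delta$-regular graph on $n$ vertices with girth at least $g$.

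**Theorem 6.1** (cf. [3, Theorem 6.1]). *Fix $q=2^t\ge2$, reals $\delta,\varepsilon\in(0,1)$ and an integer $\Delta\ge7q\ln q/\delta^2$. There is a $\gamma>0$ such that, for all sufficiently large even $n$, some instance with $q$ labels on a $\Delta$-regular graph with $n$ vertices has optimum at most $(1+\delta)/q$ and LP value at least $1-\varepsilon$ after $\lceil n^\gamma\rceil$ rounds.*

*Proof.* Take a $\Delta$-regular graph of girth greater than $\frac12\log_\Delta n$. Let the labels be the elements of the group $\{-1,1\}^t$. Give each edge $uv$ an independent uniform element $w_{uv}$ of this group, and the constraint $\sigma_u\sigma_v=w_{uv}$.

A fixed labeling satisfies each of the $\Delta n/2$ edges independently with probability $1/q$. By the Chernoff bound, its value exceeds $(1+\delta)/q$ with probability at most $\exp(-\delta^2\Delta n/(6q))<q^{-n}$. So for some choice of $w$, all $q^n$ labelings have value at most $(1+\delta)/q$.

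Put $\gamma=\varepsilon^2/(25t^2\ln\Delta)$, $r=\lceil n^\gamma\rceil$ and $k=2(r+q+1)$. Apply Theorem 3.2 to each of the $t$ coordinates of $w$, and on each set $T$ take the product of the $t$ distributions. This is a $k$-local labeling with $\Sigma=\{-1,1\}^t$. By (2), for large $n$ it violates each edge with probability at most $t\sqrt\mu\le\varepsilon$. Lemma 2.1, with $s=2$ and $b=q+1$, turns it into the required solution. $\square$

## A Proof of Lemma 2.1

For $|S|\le r+1$, put $y_S=\mathbb E\prod_{a\in S}x_a(\sigma)$. The product depends on at most $k$ labels, so $y_S$ is well defined. Clearly $y_\varnothing=1$ and $y_{\{a\}}=x_a$.

An inequality of the form (1) involves at most $r+b$ variables. Together they depend on the labels of a set $T$ of at most $s(r+b)\le k$ vertices. The inequality holds for every labeling of $T$, because any extension $\sigma$ to $V$ gives a feasible 0-1 point $x(\sigma)$.

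Expand the inequality and take its expectation under $\mathcal D_T$. By consistency, each monomial $\prod_{a\in S}x_a(\sigma)$ has expectation $y_S$. The result is the required linear inequality in $y$. $\square$
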